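# One Convex Function Gives the Exact Bias of Independent Edge Prediction in Supervised Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised causal learning trains a model to recover a causal graph from data. Many such models draw the edges of their output independently. Zhang et al. (2025) showed that, on star-shaped graphs, even a perfectly trained model of this kind can leave the correct Markov equivalence class, with worst-case probability $1-2/e$. In this paper, we give a short proof of this result and of the exact worst case for every number of nodes. One application of the weighted AM–GM inequality separates the variables, and the convexity of one function of one variable does the rest. The proof uses no Lagrange multipliers, compactness, exchange argument or induction.

## 1 Introduction

Causal discovery asks for the directed graph behind a set of observed variables. Supervised Causal Learning (SCL) approaches this task by training a predictor on simulated pairs of datasets and graphs. A common design, used for instance by Lorch et al. (2022), outputs one probability per edge and draws the edges independently. Zhang et al. (2025) call it the *Node-Edge* architecture. When several graphs explain the data equally well, independent draws can assemble pieces of them into a graph that does not.

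The main theoretical result of Zhang et al., their Proposition 3.1, measures this bias on stars. It comes down to minimizing $P(S\le 1)$, where $S$ counts the successes in independent trials whose probabilities $p_1,\dots,p_n$ sum to at most one. We know of two earlier routes to the minimum.

First, Zhang et al. introduce a Lagrange multiplier, solve for stationary points in two cases, and inspect the boundary.

Second, the minimum is a special case of a theorem of Hoeffding (1956). That route shows that some optimizer has a special form, and then compares the candidates of that form.

Both routes study an optimizer in $n$ variables. We instead bound the probability directly at every point. After a one-line reduction to $\sum_i p_i=1$, the argument is the chain

$$
P(S\le1)\;\ge\;\prod_{i=1}^n(1-p_i)^{1-p_i}(2-p_i)^{p_i}\;\ge\;\Big(1-\frac1n\Big)^{n-1}\Big(2-\frac1n\Big)\;>\;\frac2e .
$$

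The first inequality is weighted AM–GM, and the other two come from one convex function. The complete proof is in Appendix Sec. A1.

## 2 Background and Related Work

The *skeleton* of a directed acyclic graph (DAG) is obtained by forgetting its edge directions. A *v-structure* is a pattern $x\to y\leftarrow x'$ with $x$ and $x'$ non-adjacent. The DAGs that share a given skeleton and set of v-structures form a *Markov equivalence class* (MEC), and they encode the same conditional independences (Verma and Pearl, 1990).

Let $Q$ be a distribution over DAGs with a common skeleton. We write $M(Q)$ for the distribution that orients the skeleton edges mutually independently, each according to its marginal under $Q$. This is the sampling model in the calculation of Zhang et al. It describes a predictor that has learned every edge marginal exactly.

Our proof needs only two textbook facts.

- **Weighted AM–GM.** If $a_i>0$, $w_i\ge0$ and $\sum_iw_i=1$, then $\sum_iw_ia_i\ge\prod_ia_i^{w_i}$.
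- **Jensen's inequality.** If $\varphi$ is convex on an interval containing $t_1,\dots,t_n$, then $\sum_i\varphi(t_i)\ge n\varphi\big(\frac1n\sum_it_i\big)$.

### 2.1 Related Work

Extremal methods for independent trials go back to Chebyshev (1846). Hoeffding (1956, Theorem 4) proved that $P(S\le k)\ge P(\mathrm{Bin}(n,\bar p)\le k)$ for integers $k\ge n\bar p$, where $\bar p$ is the average of the $p_i$. The case $k=1$ contains the inequality needed here, so that inequality is classical. The underlying reduction is to vectors whose entries are $0$, $1$ or one common value; Kleiner (2026, Lemma 2.1) gives a short account of it. Tang and Tang (2019) survey this literature, and Dance (2012) treats the opposite problem of maximizing $P(S\le1)$. We use none of these results.

Entropic bounds are closest to our method. In his work on permanents, Gurvits (2006, Lemma 2.7) proved an inequality that, in our notation, reads

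$$
P(S=1)\ge\prod_i(1-p_i)^{1-p_i}\qquad\text{when }\sum_ip_i=1 .
$$

This is weighted AM–GM with the $p_i$ as weights, and we borrow that device from him. Our contribution is to absorb $P(S=0)$ into the same average and to observe that the resulting bound is still log-convex and sharp. We are not aware of an earlier proof along these lines.

Zhang et al. also state, in an appendix, that consistent neural predictors of skeletons and v-structures exist under a universal approximation assumption. Those statements are separate from the bias result, and we do not revisit them.

## 3 Worst-Case Error of the Node-Edge Architecture

Consider the skeleton $x_1-y-x_2$, and let $Q$ give equal weight to the chains $x_1\to y\to x_2$ and $x_1\leftarrow y\leftarrow x_2$. Under $M(Q)$, each edge points to $y$ with probability $1/2$. Both do so with probability $1/4$, which creates a v-structure that neither chain has.

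More generally, take the star with center $y$ and leaves $x_1,\dots,x_n$. Let $\mathcal G_n$ be the set of its orientations with at most one edge into $y$. These are the orientations with no v-structure, so they form one MEC.

**Proposition 3.1** (Zhang et al., 2025). *With $Q$ ranging over the distributions on $\mathcal G_n$,*

$$
\sup_n\max_Q\,P_{G\sim M(Q)}(G\notin\mathcal G_n)=1-\frac2e\approx0.2642 .
$$

Appendix Sec. A1 proves this together with the exact maximum for each $n$, which Zhang et al. also give.

## 4 The Convexity Method

### 4.1 Overall Idea

Let $S$ be the number of edges into $y$. A sample is correct when $S=0$ or $S=1$, and the difficulty is that these two terms pull in opposite directions. Subject to $\sum_ip_i=1$, the uniform vector minimizes $P(S=1)$ but maximizes $P(S=0)$. Separate lower bounds on the two terms therefore cannot give the sharp answer.

We merge the terms before estimating. Give a share $p_i$ of $P(S=0)$ to the outcome in which only $x_i$ points to $y$. Then $P(S\le1)$ becomes a single average with weights $p_i$. AM–GM bounds this average by a product with one factor per leaf, and it loses nothing at the uniform vector. The logarithm of each factor is a convex function $\varphi(p_i)$.

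### 4.2 Comparison with the Extremal Reduction

Specialized to this problem, the Chebyshev–Hoeffding route chooses an optimizer by compactness and perturbs pairs of coordinates. This leaves the candidates $\mathrm{Bin}(m,1/m)$ with $m\le n$, whose values $e^{m\varphi(1/m)}$ must still be compared.

That last step already concerns our function $\varphi$. We do comparable one-variable work by computing $\varphi''$, and one line of AM–GM replaces the whole reduction. The same computation also gives the supremum over $n$.

## 5 Conclusion

We derived the exact worst-case error of independent edge sampling on stars from weighted AM–GM and one second derivative. The bound treats all distributions at once, including those that give some graphs zero weight. It would be interesting to find equally direct sharp bounds for other skeletons.

## A1 Proof and Discussion for Proposition 3.1

We prove the following more precise statement. The case $n=1$ is omitted because no error is then possible.

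**Proposition A1.1.** *For $n\ge2$, let*

$$
c_n=\Big(1-\frac1n\Big)^{n-1}\Big(2-\frac1n\Big)=\frac{2n-1}{n-1}\Big(1-\frac1n\Big)^n .
$$

*Then $\max_QP_{G\sim M(Q)}(G\notin\mathcal G_n)=1-c_n$. Moreover, $c_n$ decreases to $2/e$, so the supremum of these maxima is $1-2/e$.*

*Proof.* The set $\mathcal G_n$ consists of the graph $G_0$ with no edge into $y$ and the graphs $G_1,\dots,G_n$, where $x_i\to y$ is the only edge into $y$ in $G_i$. Under $M(Q)$, the edges $x_i\to y$ therefore occur independently with probabilities $p_i=Q(G_i)$. If $S$ counts them, then $G\in\mathcal G_n$ exactly when $S\le1$. Taking every $p_i=1/n$ gives

$$
P(S\le1)=\Big(1-\frac1n\Big)^n+\Big(1-\frac1n\Big)^{n-1}=c_n .
$$

We show that no $Q$ gives less.

Moving the mass of $G_0$ to $G_1$ only makes $x_1\to y$ more likely, which cannot increase $P(S\le1)$. So assume $\sum_{i=1}^np_i=1$. Assume also that every $p_i<1$, since otherwise $S=1$ almost surely. Define

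$$
\varphi(t)=(1-t)\log(1-t)+t\log(2-t),\qquad 0\le t<1 .
$$

This function is convex, because

$$
\varphi'(t)=\log\frac{2-t}{1-t}-\frac2{2-t},\qquad\varphi''(t)=\frac{t}{(1-t)(2-t)^2}\ge0 .
$$

Hence

$$
\begin{aligned}
P(S\le1)&=\prod_j(1-p_j)\cdot\Big(1+\sum_i\frac{p_i}{1-p_i}\Big)\\
&=\prod_j(1-p_j)\cdot\sum_ip_i\,\frac{2-p_i}{1-p_i}&&\text{(write }1=\textstyle\sum_ip_i\text{)}\\
&\ge\prod_j(1-p_j)\cdot\prod_i\Big(\frac{2-p_i}{1-p_i}\Big)^{p_i}=e^{\sum_i\varphi(p_i)}&&\text{(weighted AM–GM)}\\
&\ge e^{n\varphi(1/n)}=c_n&&\text{(Jensen).}
\end{aligned}
$$

Finally, $\varphi(0)=0$, so $\log c_n=n\varphi(1/n)$ is the slope of the chord of $\varphi$ over $[0,1/n]$. By convexity, this slope decreases to $\varphi'(0)=\log(2/e)$ as $n\to\infty$. ∎

**Discussion.** The following remarks are not needed for the proof.

*The worst case is unique.* The function $\varphi$ is strictly convex, so the uniform vector is the only maximizer of the error with $Q(G_0)=0$. If a maximizer had $Q(G_0)>0$, moving that mass to $G_1$ or to $G_2$ would give two different maximizers with $Q(G_0)=0$, a contradiction.

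*Stationarity alone does not force equal coordinates.* The Lagrange argument of Zhang et al. passes from equal partial derivatives to equal coordinates, and this step needs additional care. At $(p_1,p_2,p_3)=(0,\frac12,\frac12)$, all three partial derivatives of $\log P(S\le1)$ equal $-\frac23$. Our proof does not have to classify such points.

*Mutual independence is necessary.* The formula that Zhang et al. use to describe $M(Q)$ records only pairwise independence, while their prose and calculation use independent sampling, as we do. The weaker reading would make the result false. For $n=3$, choose $S$ uniformly from $\{0,1,2\}$ and then choose the $S$ inward edges uniformly. The edges are pairwise independent with marginals $1/3$, yet the error is $1/3>1-2/e$.
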